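# Converse Lyapunov theorems for robust strong stability of nonlinear switched impulsive systems with mode-constrained switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability under average dwell-time and activation-time constraints is usually proved with one Lyapunov function per mode, whose growth is outweighed by the constraints. We characterize the nonlinear systems that admit such functions, for a strongly connected mode graph and feasible constraints. The deciding property is robustness to perturbations of the dynamics and of the prescribed rates, with a margin independent of the chatter bounds. For globally Lipschitz flow and jump maps, smooth functions of power-type growth exist if and only if all solutions converge under perturbations that are small on average. For switched systems without impulses, in dimension at least two, we obtain a global converse of the Hespanha–Morse theorem with no growth condition. For impulsive systems under pointwise small perturbations, constant rate coefficients can fail. We prove that state-dependent coefficients of bounded variation are then necessary and sufficient, globally for homogeneous Lipschitz maps and on every ball for Lipschitz maps differentiable at the origin. In the latter case, constant coefficients suffice when there is a single constraint.

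## 1. Introduction

A switched impulsive system flows along one of finitely many vector fields and jumps at isolated event times, at which the active field may also change (Liberzon, 2003). Its stability is called *strong* when the bound on the state decays with the number of events as well as with time. The distinction matters because the weak notion, in which only time counts, need not survive disturbances (Haimovich and Mancilla-Aguilar, 2020).

When arbitrary switching is destabilizing, one limits the frequency of events and the share of time given to each mode. Hespanha and Morse (1999) introduced the average dwell time (ADT). Related constraints include reverse ADT (Hespanha et al., 2008), mode-dependent ADT (Zhao et al., 2012) and activation-time bounds (Müller and Liberzon, 2012). Each prescribes a long-run rate and allows a bounded excess, called the chatter bound or *offset*. Vallarella et al. (2023) combine these constraints with a graph of admissible transitions and compute overshoots and decay rates for strong exponential stability. All these results use the same mechanism. Each mode has a Lyapunov function with bounded growth rates along flows and jumps, and a nonnegative combination of the constraints outweighs that growth.

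Much less is known about which stable systems have such functions. Converse theorems exist for arbitrary switching (Mancilla-Aguilar and García, 2000) and for hard bounds on the switching intervals (Wirth, 2005; Della Rossa, 2024). Under average constraints, one can use functions that depend on a timer, and hence on the offset (Cai et al., 2008), or time-varying functions (Ahmed et al., 2024). The closest result is due to Della Rossa and Tanwani (2025). For switched systems without impulses and with ADT $\tau$, they show that Hespanha–Morse functions exist exactly when all solutions, under *arbitrary* switching, satisfy
$$|x(t)|\le \eta_1\big(e^{\alpha\tau n(t,0)-(1+\alpha)t}\,\eta_2(|x(0)|)\big),$$
where $n$ counts switches, $\alpha\ge0$ and $\eta_1,\eta_2\in\mathcal K_\infty$. This estimate already contains the trade-off between switches and time that the Lyapunov functions express. It does not follow from stability under the constrained signals (Section 4.1).

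In this paper we derive the trade-off from qualitative stability, for any finite set of constraints. The additional hypothesis is a robustness margin that does not depend on the offset. Assuming a strongly connected mode graph and feasible constraints, we prove three equivalences.

1. For globally Lipschitz maps, convergence under perturbations that are small on average is equivalent to the existence of smooth multiple Lyapunov functions of power-type growth (Theorem 3.1).
2. For locally Lipschitz switched systems without impulses, in dimension at least two, such functions exist with $\mathcal K_\infty$ bounds exactly when asymptotic stability survives small perturbations in flows and at switching instants (Theorem 3.2).
3. For Lipschitz impulsive systems and pointwise small perturbations, the exact test has state-dependent coefficients (Theorem 3.4). This holds globally for maps homogeneous of degree one, and on every ball for maps differentiable at the origin. The test can succeed where the usual one fails for every choice of Lyapunov functions.

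In each case the qualitative hypothesis includes a slight relaxation of the prescribed rates.

The proofs borrow several classical ideas. These are the linear duality for cycle weights of Karp et al. (1967), the action potential of Mañé (1997), chain recurrence (Conley, 1978), and its linear theory (Selgrade, 1975; Colonius and Kliemann, 2000). The link between integrally small perturbations and Lipschitz Lyapunov functions goes back to Vrkoč (1959).

Section 2 fixes the setting and the tools. Section 3 contains the results, Section 4 gives examples and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb R^d_*=\mathbb R^d\setminus\{0\}$. The Euclidean norm, its induced norm and the 1-norm are $|\cdot|$, $\|\cdot\|$ and $|\cdot|_1$. An inequality between a vector and a scalar applies to every component. Let $\mathcal M_\delta=\{M\in\mathbb R^{d\times d}:\|M-I\|\le\delta\}$. Smooth means $C^\infty$, and homogeneous means positively homogeneous of degree one. The letter $C$ denotes constants that may change from line to line but depend neither on the solution nor on the offset.

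### 2.2. Switched impulsive systems

Let $\mathcal I=\{1,\dots,N\}$ be the modes and let $\emptyset\ne\mathcal J\subset\mathcal I^2$ be the admissible transitions. A pair $(i,i)$ represents a nonswitching impulse. A *signal* consists of a set $\sigma\subset(0,\infty)$ of event times, finite in bounded intervals, and a right-continuous $\nu:[0,\infty)\to\mathcal I$. The function $\nu$ is constant between events, and $(\nu(t^-),\nu(t))\in\mathcal J$ for $t\in\sigma$. We consider
$$
\begin{aligned}
\dot x(t)&=f_{\nu(t)}(x(t))+w(t), && t\notin\sigma,\\
x(t)&=g_{\nu(t^-),\nu(t)}(x(t^-))+w(t), && t\in\sigma,
\end{aligned}\tag{1}
$$
where $f_i,g_{i,j}:\mathbb R^d\to\mathbb R^d$ are locally Lipschitz and vanish at the origin. The *nominal* system has $w=0$.

The perturbation $w(t)$ vanishes when $x(t^-)=0$. Its *gain* $\gamma(t)=|w(t)|/|x(t^-)|$, with $0/0=0$, is assumed locally integrable. Let $n(t,s)$ be the number of events in $(s,t]$, and put
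$$\ell(t,s)=t-s+n(t,s),\qquad \Gamma(t,s)=\int_s^t\gamma(\tau)\,d\tau+\sum_{\tau\in\sigma\cap(s,t]}\gamma(\tau).$$

The $p$ constraints are encoded by vectors $a_i,a_{i,j}\in\mathbb R^p$ through
$$z(t,s)=\int_s^t a_{\nu(\tau)}\,d\tau+\sum_{\tau\in\sigma\cap(s,t]}a_{\nu(\tau^-),\nu(\tau)}.$$
For $b,\varepsilon\ge0$, let $\Lambda_b^\varepsilon$ be the set of signals with
$$z(t,s)\le b+\varepsilon\,\ell(t,s)\qquad\text{for all }t\ge s\ge0, \tag{2}$$
and let $\Lambda_b=\Lambda_b^0$. Thus $b$ is the offset, and $\varepsilon$ relaxes the rates.

For example, a component $\pm(n(t,s)-(t-s)/T)$ gives a direct or reverse ADT. Mode-dependent ADT bounds and activation-time bounds on groups of modes are also linear in event counts and activation times. Hence (2) covers all the constraints of Vallarella et al. (2023). A common offset loses nothing, since our statements concern all $b$.

**Assumption 2.1.** The graph $(\mathcal I,\mathcal J)$ is strongly connected, and $\Lambda_{b_0}\neq\emptyset$ for some $b_0$.

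**Assumption 2.2.** All $f_i$ and $g_{i,j}$ are globally Lipschitz with constant $L\ge1$.

### 2.3. Stability definitions

The nominal system is *strongly globally uniformly exponentially stable* (S-GUES) over a set of signals if, for some $K,\lambda>0$, all corresponding solutions satisfy
$$|x(t)|\le Ke^{-\lambda\ell(t,s)}|x(s)|,\qquad t\ge s.$$

**Definition 2.3.** A *Lyapunov family* consists of functions $V_i$ that are smooth and positive on $\mathbb R^d_*$, vanish at $0$, and satisfy
$$
\nabla V_i(\xi)f_i(\xi)\le (y\cdot a_i-\lambda_0)V_i(\xi),\qquad
V_j(g_{i,j}(\xi))\le e^{\,y\cdot a_{i,j}-\lambda_0}V_i(\xi)\tag{3}
$$
for some $y\in\mathbb R^p_{\ge0}$ and $\lambda_0>0$, and all $\xi\ne0$, $i\in\mathcal I$ and $(i,j)\in\mathcal J$.

Along nominal solutions, (3) gives
$$V_{\nu(t)}(x(t))\le e^{\,y\cdot z(t,s)-\lambda_0\ell(t,s)}V_{\nu(s)}(x(s)).\tag{4}$$
The vector $y$ plays the role of the balancing coefficients $c_s,c_i$ of Vallarella et al. (2023).

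### 2.4. Paths and their deformations

A *state* is a pair $v=(i,\xi)\in\mathcal I\times\mathbb R^d_*$, and $Mv$ means $(i,M\xi)$. A *path* is a finite concatenation of flow arcs and jumps of (1) that avoids the origin and has *length* $\ell>0$. A *cycle* is a path from a state to itself. For a path from $(i,\xi)$ to $(j,\xi')$, put $G=\ln(|\xi'|/|\xi|)$. The quantities $\ell,z,\Gamma,G$ add under concatenation.

A path may contain jumps that are not preceded by a flow. To turn it into a piece of a solution, insert a short nominal flow before each such jump and keep the landing point of the jump. This changes $\ell,z,\Gamma$ and the jump perturbations arbitrarily little, so it preserves strict inequalities. We use this without further mention, together with three facts.

- **(F1)** Repeating a cycle with $z<\varepsilon\ell$ gives a nonzero periodic solution with signal in some $\Lambda_b^\varepsilon$. If also $\Gamma<\varepsilon\ell$, then $\Gamma(t,s)\le b+\varepsilon\ell(t,s)$ for large $b$.
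- **(F2)** A finite signal piece with $z\le b$ on all its subintervals extends to a signal in $\Lambda_{b+C}$. Indeed, at most $N$ transitions connect it to a signal in $\Lambda_{b_0}$.
- **(F3)** For each $\theta>0$, some signal piece with equal initial and final modes has $z<\theta\ell$. Indeed, one can close up a long piece of a signal in $\Lambda_{b_0}$.

The following lemmas are proved in Appendix A.

**Lemma 2.4 (separation).** Let $u$ be an additive $\mathbb R^q$-valued function on a nonempty set of paths closed under concatenation. The closure of the set of values $u/\ell$ is convex. If none of these paths has $u<\theta\ell$, there is $y\ge0$ with $|y|_1=1$ such that $y\cdot u\ge\theta\ell$ on all of them.

**Lemma 2.5 (deformation).** Let Assumption 2.2 hold, let $\delta\le1/2$, and let $\pi$ be a path from $v$ to $v'$ with gain $\gamma$ and length $\ell$.

i) For $M,M'\in\mathcal M_\delta$, multiplying the states of $\pi$ by suitable matrices in $\mathcal M_\delta$ gives a path from $Mv$ to $M'v'$. It has the same signal and gain at most $\gamma+4\delta(\gamma+L+1/\ell)$. If $M=M'$, this path is $M\pi$ and the term $1/\ell$ can be omitted.

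ii) If the maps are homogeneous, multiplying the state at elapsed length $l$ by $e^{\vartheta l}$ adds $\vartheta\ell$ to $G$. The new gain is at most $\gamma+(e^{|\vartheta|}-1)(\gamma+L)$.

**Lemma 2.6 (averaging).** Let $\delta\le 1/2$, let $\varphi$ be a smooth probability density supported in the interior of $\mathcal M_\delta$, and put
$$\mathcal AU(v)=\int U(Mv)\varphi(M)\,dM.$$
Suppose that $U$ is Borel and that $|U(Mv)-U(v)|\le C_0$ for all $M\in\mathcal M_\delta$ and all $v$ in an open set of states. On that set, $\mathcal AU$ is smooth, $|\mathcal AU-U|\le C_0$, and $|\xi|\,|\nabla\mathcal AU(i,\xi)|\le C$.

## 3. Main results

### 3.1. Perturbations that are small on average

We first allow the perturbation a small long-run rate and an arbitrary offset, just as we do for the signal. This class includes the gains of the form "small constant plus summable part" used by Mancilla-Aguilar and Haimovich (2022).

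**Theorem 3.1.** Under Assumptions 2.1 and 2.2, the following are equivalent.

a) There is $\varepsilon>0$ such that $x(t)\to0$ for every solution on $[0,\infty)$ that, for some $b$, has its signal in $\Lambda_b^\varepsilon$ and satisfies $\Gamma(t,s)\le b+\varepsilon\ell(t,s)$ for all $t\ge s$.

b) There are $C,\lambda>0$ such that, for every $b$, every solution with signal in $\Lambda_b$ satisfies
$$|x(t)|\le e^{C(1+b+\Gamma(t,s))}e^{-\lambda\ell(t,s)}|x(s)|,\qquad t\ge s.\tag{5}$$

c) There are a Lyapunov family and constants $\kappa\ge1$ and $0<m_1\le m_2$ such that, for all $i,j$ and $\xi,\xi'\in\mathbb R^d_*$,
$$
|\xi|\,|\nabla V_i(\xi)|\le\kappa V_i(\xi),\qquad
\kappa^{-1}\rho^{m_1}\le\frac{V_j(\xi')}{V_i(\xi)}\le\kappa\rho^{m_2}\quad\text{if }\rho:=\frac{|\xi'|}{|\xi|}\ge1.\tag{6}
$$

If the maps are homogeneous, one can take $m_1=m_2$.

*Proof.* **a) ⇒ c).** We may assume $\varepsilon\le1$.

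*Step 1: connecting states.* Given $(i,\xi)$ and $(j,\xi')$, follow a walk from $i$ to $j$ with between $1$ and $N$ edges. Perturb each jump so that it lands on $|\xi|\xi'/|\xi'|$, which requires gain at most $L+1$. Then move radially to $\xi'$ in one time unit at constant logarithmic speed. The resulting path has
$$\ell\le N+1,\qquad \Gamma\le C+|G|.\tag{7}$$

*Step 2: the coefficients and a potential.* Fix a state $v_0$. By a) and (F1), no cycle at $v_0$ has $(z,\Gamma)<\varepsilon\ell$. Apply Lemma 2.4 and raise the coefficient of $\Gamma\ge0$ to one. This gives $y\ge0$ with $|y|_1\le1$ such that the cost
$$c=y\cdot z+\Gamma-\varepsilon\ell$$
is nonnegative on all cycles at $v_0$.

Let $W(v)$ be the infimum of $c$ over paths from $v_0$ to $v$. It is finite, because Step 1 provides such a path and also a path back to $v_0$. By concatenation,
$$W(v')-W(v)\le c(\pi)\quad\text{for every path $\pi$ from $v$ to $v'$}.\tag{8}$$
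Traversing short line segments arbitrarily fast shows that $W$ is locally Lipschitz. From (7) and (8),
$$|W(j,\xi')-W(i,\xi)|\le C+\big|\ln(|\xi'|/|\xi|)\big|.\tag{9}$$

*Step 3: growth of the potential.* Let $\rho=|\xi'|/|\xi|>1$. Start a solution at $\xi'$ with a signal in $\Lambda_{b_0}$. Use $w=0$, except when a jump would multiply the norm by less than $\varepsilon/2$. In that case, push the landing point outward so that the factor equals $\varepsilon/2$. The gain is at most $\varepsilon/2$, so the solution tends to zero by a).

Stop it when $|x|\le|\xi|$ for the first time. Then $|x|\ge\varepsilon|\xi|/2$. The logarithm of the norm falls by at most $L'=\max\{L,\ln(2/\varepsilon)\}$ per unit length, so $\ell\ge(\ln\rho)/L'$. Also $c\le b_0-\varepsilon\ell/2$. Using (8), and (9) at both ends, we obtain
$$W(j,\xi')-W(i,\xi)\ge m_1\ln\rho-C,\qquad m_1=\varepsilon/(2L').\tag{10}$$

*Step 4: smoothing.* Choose $\delta$ with $4\delta L\le\varepsilon/2$. Let $\pi$ be a nominal path from $v$ to $v'$ and let $M\in\mathcal M_\delta$. Lemma 2.5 and (8) give
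$$W(Mv')-W(Mv)\le y\cdot z-\varepsilon\ell/2.$$
Average over $M$ and set $V_i(\xi)=\exp\mathcal AW(i,\xi)$. Short flows and single jumps give (3) with $\lambda_0=\varepsilon/2$; jumps to the origin satisfy it trivially. Lemma 2.6, (9) and (10) give (6).

*The homogeneous case.* Put $\psi(s)=W(e^sv_0)$. By (9) and (10), there are $T_k\to\infty$ with $\psi(T_k)/T_k\to m>0$. Define
$$\bar W(v)=\limsup_{k\to\infty}\frac1{T_k}\int_0^{T_k}\big(W(e^sv)-\psi(s)\big)\,ds.$$
Scaling a path preserves $c$, so $\bar W$ satisfies (8). By (9), $W(i,e^s\xi)=\psi(s+\ln|\xi|)+O(1)$. Also $T_k^{-1}\int_0^{T_k}(\psi(s+u)-\psi(s))\,ds\to mu$ for each $u$. Hence $\bar W(i,\xi)=m\ln|\xi|+O(1)$, and Step 4 applied to $\bar W$ gives $m_1=m_2=m$.

**c) ⇒ b).** Along flows, $\frac{d}{dt}\ln V_i\le y\cdot a_i-\lambda_0+\kappa\gamma$. We claim that a jump from $\xi$ to $\xi^+\ne0$ with gain $\gamma$ satisfies
$$\ln V_j(\xi^+)-\ln V_i(\xi)\le y\cdot a_{i,j}-\lambda_0+C\gamma.\tag{11}$$
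Choose $\eta\in(0,1)$ with $\kappa\eta^{m_1}\le\min_{\mathcal J}e^{y\cdot a_{i,j}-\lambda_0}$. There are three cases.

- If $|\xi^+|\le\eta|\xi|$, then (6) gives (11).
- If $|\xi^+|>\eta|\xi|$ and $\gamma\le\eta/2$, the segment from $g_{i,j}(\xi)$ to $\xi^+$ stays at distance at least $\eta|\xi|/2$ from the origin. Along it, $\ln V_j$ changes by at most $2\kappa\gamma/\eta$. Now use (3).
- If $\gamma>\eta/2$, the left side of (11) is at most $\ln\kappa+m_2\ln(L+\gamma)$, and a large $C$ suffices.

Let $G=\ln(|x(t)|/|x(s)|)$, the case $x(t)=0$ being trivial. Summing these estimates and using (6) gives
$$\min\{m_1G,m_2G\}\le A-\lambda_0\ell,\qquad A=\ln\kappa+|y|_1b+C\Gamma\ge0.$$
Therefore $G\le A/m_1-\lambda_0\ell/m_2$, which is (5).

**b) ⇒ a).** On $[0,t]$, a signal in $\Lambda_b^\varepsilon$ has $z\le b+\varepsilon\ell(t,0)$ on every subinterval. By (F2) and (5), a solution as in a) satisfies
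$$|x(t)|\le C_b\,e^{(2C\varepsilon-\lambda)\ell(t,0)}|x(0)|,$$
with $C_b$ independent of $t$. Take $\varepsilon<\lambda/(2C)$. ∎

Condition a) assumes no uniformity or rate of convergence. It nevertheless yields S-GUES with a decay rate independent of $b$ and an overshoot at most exponential in $b$.

Raising the $V_i$ to a common power makes $m_1=2$, and then they are $C^1$ on $\mathbb R^d$. For homogeneous maps they have quadratic bounds and satisfy the standing assumption of Vallarella et al. (2023). In general, two exponents are needed (Section 4.2).

### 3.2. Switched systems without impulses

Without impulses, both the growth condition and the occasional large perturbations can be removed. A *margin* is a continuous function $\omega:\mathbb R^d\to[0,\infty)$ that vanishes exactly at the origin.

**Theorem 3.2.** Let Assumption 2.1 hold, let $d\ge2$, and let $g_{i,j}=\mathrm{id}$ for all $(i,j)\in\mathcal J$. The following are equivalent.

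a) There are $\varepsilon>0$ and a margin $\omega$ with the following property. For each $b$ there is $\beta_b\in\mathcal{KL}$ such that
$$|x(t)|\le\beta_b(|x(s)|,\ell(t,s)),\qquad t\ge s,\tag{12}$$
whenever the signal is in $\Lambda_b^\varepsilon$ and $|w(t)|\le\omega(x(t^-))$, both in flows and at events.

b) There is a Lyapunov family with $\alpha_1(|\xi|)\le V_i(\xi)\le\alpha_2(|\xi|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$.

*Proof.* **b) ⇒ a).** Choose a margin $\omega(\xi)\le|\xi|/2$ so small that, for all $i$, all $\xi\ne0$ and all $|w|\le\omega(\xi)$,
$$|\nabla V_i(\xi)|\,\omega(\xi)\le\tfrac{\lambda_0}3V_i(\xi),\qquad V_i(\xi+w)\le e^{\lambda_0/3}V_i(\xi).$$
If $\varepsilon|y|_1\le\lambda_0/3$, then (4) holds with exponent $|y|_1b-\lambda_0\ell/3$. This gives (12).

**a) ⇒ b).** In this proof, all paths satisfy $\sup|w|/\omega<1$. An event can displace the state by any vector shorter than $\omega(\xi)$, and annuli are connected because $d\ge2$. Hence any two states in a compact annulus are joined by a path whose length is bounded in terms of the annulus.

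Fix $v_0$ on the unit sphere. By (F1) and Lemma 2.4, there is $y\ge0$ with $|y|_1=1$ such that $y\cdot z\ge\varepsilon\ell$ on cycles at $v_0$. Put $c=y\cdot z-\varepsilon\ell/2$, and let $W(v)$ be its infimum over paths from $v_0$ to $v$. Then $W$ is locally bounded and satisfies (8). It is upper semicontinuous, since the endpoint of a path can be moved slightly without changing its signal. A change of mode alters $W$ by at most $C$.

We next show that $W\to-\infty$ at the origin. Fix a signal in $\Lambda_{b_0}$. For $0<|\xi|<1$, choose $T$ with $\beta_{b_0}(1,T)<|\xi|$, and solve the nominal system backward from $x(T)=\xi$. By (12), this solution meets the unit sphere within $[0,T]$. The passage takes time at least $L_1^{-1}\ln(1/|\xi|)$, where $L_1$ is a Lipschitz constant on the unit ball. Its cost is at most $b_0-\varepsilon\ell/2$. Therefore
$$W(i,\xi)\le C-\frac{\varepsilon}{2L_1}\ln\frac1{|\xi|}.$$

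We also have $W\to+\infty$ at infinity. From $|\xi|>1$, the same signal leads to the unit sphere with $y\cdot z\le b_0$. So every path from $v_0$ to $(i,\xi)$ can be completed to a cycle while increasing $y\cdot z-\varepsilon\ell$ by at most $C$. The path therefore has $c\ge\varepsilon\ell/2-C$. By (F2) and (12), paths from $v_0$ of bounded length end in a bounded set, which proves the assertion.

Finally, we mollify with a variable radius, as in Goebel et al. (2012). Choose a smooth $\delta(\xi)\in(0,|\xi|/2)$ such that, for all $i$ and $|u|\le1$,
$$|f_i(\xi)-f_i(\xi+\delta(\xi)u)|+|\nabla\delta(\xi)f_i(\xi)|\le\tfrac12\,\omega(\xi+\delta(\xi)u).$$
A locally finite partition of unity with small positive coefficients gives such a function. Each map $\xi\mapsto\xi+\delta(\xi)u$ then sends nominal paths to paths with the same cost.

Average $W(i,\xi+\delta(\xi)u)$ against a smooth probability density supported in $|u|<1$. The result is smooth, satisfies (8) on nominal paths, and has the same limits at zero and infinity. Its exponential is the required Lyapunov family. ∎

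**Corollary 3.3 (converse of the ADT theorem).** Consider a switched system without impulses, with $N\ge2$, $d\ge2$ and all switches allowed. For $\tau>0$, the following are equivalent.

a) There are $\tau'\in(0,\tau)$ and a margin $\omega$ such that, for every $N_0$, the system perturbed as in Theorem 3.2 is uniformly globally asymptotically stable over the signals with $n(t,s)\le N_0+(t-s)/\tau'$.

b) There are functions $V_i$, smooth on $\mathbb R^d_*$ and with $\mathcal K_\infty$ bounds, and constants $\alpha>0$ and $\mu\ge1$ such that
$$\nabla V_if_i\le-\alpha V_i,\qquad V_j\le\mu V_i,\qquad \ln\mu<\alpha\tau.$$

*Proof.* Take $z=n-(t-s)/\tau$. Then (3) gives b) with $\alpha=y/\tau+\lambda_0$ and $\mu=e^{y-\lambda_0}$. Conversely, b) gives (3) for any $y\in(\ln\mu,\alpha\tau)$. For $\varepsilon<1$, the sets $\Lambda_b^\varepsilon$ are the ADT classes with $\tau'=(1-\varepsilon)/(\varepsilon+1/\tau)$. On each of them, $\ell(t,s)$ is bounded by an affine function of $t-s$, so strong and ordinary stability coincide. Apply Theorem 3.2. ∎

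For each fixed $N_0$, nominal stability already supplies some margin (Cai et al., 2008). The corollary shows that the Hespanha–Morse functions correspond to a single margin valid for all $N_0$.

### 3.3. Pointwise small perturbations and state-dependent coefficients

When the jump maps are not the identity, small perturbations need not connect all states. Different regions may then owe their stability to different constraints. We treat two settings.

- **(H)** The maps are homogeneous. Put $X_\varepsilon=\mathbb R^d_*$.
- **(D)** The maps are differentiable at the origin, and a radius $R>0$ is given. Put $X_\varepsilon=\{0<|\xi|<e^\varepsilon R\}$.

An *$\varepsilon$-solution* has $\gamma\le\varepsilon$, and its values and left limits lie in $X_\varepsilon\cup\{0\}$ throughout its interval of definition. An *$\varepsilon$-path* lies in $X_\varepsilon$ and has $\sup\gamma<\varepsilon$. We call $\varepsilon$ its *level*.

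**Theorem 3.4.** Let Assumptions 2.1 and 2.2 hold, together with (H) or (D). The following are equivalent.

a) There is $\varepsilon>0$ such that, for each $b$, the $\varepsilon$-solutions with signal in $\Lambda_b^\varepsilon$ satisfy (12) for some $\beta_b\in\mathcal{KL}$.

b) There are $\varepsilon,C,\lambda>0$ such that, for each $b$, the $\varepsilon$-solutions with signal in $\Lambda_b$ satisfy
$$|x(t)|\le e^{C(1+b)}e^{-\lambda\ell(t,s)}|x(s)|,\qquad t\ge s.$$

c) There are $\varepsilon,\lambda_0,\kappa>0$ and smooth functions $V_i,H_i:X_\varepsilon\to\mathbb R$ and $Y_i:X_\varepsilon\to\mathbb R^p_{\ge0}$ with the following properties. The functions $Y_i,H_i,\nabla V_i$ are bounded, and $\kappa^{-1}|\xi|\le V_i(\xi)\le\kappa|\xi|$. For $\xi\in X_\varepsilon$, $|w|\le\varepsilon|\xi|$ and $\dot\xi=f_i(\xi)+w$,
$$
\nabla V_i(\xi)\dot\xi\le(Y_i(\xi)\cdot a_i-\lambda_0)V_i(\xi),\qquad
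|DY_i(\xi)\dot\xi|_1\le-\nabla H_i(\xi)\dot\xi.\tag{13}
$$
If also $(i,j)\in\mathcal J$ and $\xi^+=g_{i,j}(\xi)+w\in X_\varepsilon$, then
$$
V_j(\xi^+)\le e^{Y_i(\xi)\cdot a_{i,j}-\lambda_0}V_i(\xi),\qquad
|Y_j(\xi^+)-Y_i(\xi)|_1\le H_i(\xi)-H_j(\xi^+).\tag{14}
$$

If (D) holds and $p=1$, or if the maps are linear, one can take $H_i=0$ and all $Y_i$ equal to one constant vector.

The functions $H_i$ bound the total variation of the coefficients along solutions. For linear maps, the theorem shows that robustness to pointwise small perturbations, uniformly in the offset, implies the robustness of Theorem 3.1.

The proof uses a *model system* on $\mathbb R^d_*$. This is the system itself under (H), and its linearization under (D). A *ray* is a set $\{(i,\rho\xi):\rho>0\}$ with $\xi\ne0$. A *return* is a path of the model system from a ray to itself. Returns at one ray can be concatenated after scaling, so Lemma 2.4 applies to them. The next lemma is proved in Appendix B.

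**Lemma 3.5.** Let the model system be linear. Let $\mathcal D$ be a finite set of rays, at least one of which has a $5\varepsilon$-return. There is a ray $\zeta^*\in\mathcal D$ such that the closure $\mathcal P$ of the values $(z/\ell,G/\ell)$ of its $6\varepsilon$-returns has the following properties.

i) For each $5\varepsilon$-return at a ray of $\mathcal D$, there is $\chi\ge G/\ell$ with $(z/\ell,\chi)\in\mathcal P$.

ii) For each signal piece of positive length with equal initial and final modes, there is $\chi$ with $(z/\ell,\chi)\in\mathcal P$.

*Proof of Theorem 3.4.* **c) ⇒ b).** Along a solution, $\ln V$ increases by at most $\int Y\cdot dz-\lambda_0\ell$, where at a jump $Y$ is evaluated before the jump. For $\tau\in[s,t]$, put
$$q_k(\tau)=\sup_{s\le s'\le\tau}z_k(\tau,s')\in[0,b].$$
The function $q_k-z_k(\cdot,s)$ is nondecreasing, and $Y\ge0$. Integration by parts gives
$$\int Y\cdot dz\le\int Y\cdot dq\le b\big(\sup|Y|_1+\operatorname{Var}Y\big)\le b\big(\sup|Y|_1+2\sup|H|\big).$$
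This proves b). The argument uses neither (H) nor (D).

**b) ⇒ a).** Reduce $\varepsilon$ and use (F2), as in Theorem 3.1.

**a) ⇒ c).** Suppose that a) holds with $8\varepsilon\le1$ in place of $\varepsilon$.

*Step 1: preparations.* Fix $\delta>0$ with $4\delta(L+2)\le\varepsilon/2$. The deformations in Lemma 2.5 i) then raise the level by at most $\varepsilon/2$, provided $\ell\ge1$ or $M=M'$. Fix $\theta\in(0,\varepsilon)$ so that Lemma 2.5 ii), with $|\vartheta|\le\theta$, turns $6\varepsilon$-returns into $7\varepsilon$-returns.

Under (D), choose $r\in(0,R)$ so that the maps differ from their linearizations by at most $\varepsilon|\xi|$ for $|\xi|\le r$. In that ball, passing between the system and its model raises the level by at most $\varepsilon$. We have
$$\text{no $8\varepsilon$-cycle has } z<\theta\ell,\tag{15}$$
$$\text{no $6\varepsilon$-return has both } z<\theta\ell \text{ and } G>-\theta\ell.\tag{16}$$
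Statement (15) follows from (F1). A return violating (16) becomes a $7\varepsilon$-return with $G>0$. Repeating it from arbitrarily small initial states contradicts (12).

For $y\ge0$ and $\lambda>0$, write
$$F=G-y\cdot z+\lambda\ell.$$
All paths below have $G\le(L+1)\ell$, and hence $F\le C\ell$.

At any ray that has $6\varepsilon$-returns, (16) and Lemma 2.4 give $(y,m)\ge0$ with $y\cdot z-mG\ge\theta\ell$ on those returns. We can make $m$ positive at the price of halving $\theta$, and then divide by $m$. Thus
$$\text{for each ray, some $(y,\lambda)$ makes $F\le0$ on all its $6\varepsilon$-returns.}\tag{17}$$

*Step 2: from returns to paths.* Choose a finite set $\Theta$ of rays such that each state $v$ has a *label*: a ray in $\Theta$ containing $Mv$ for some $M\in\mathcal M_\delta$.

**Claim 1.** *If $F\le0$ on all $5\varepsilon$-returns at the rays of $\mathcal D\subset\Theta$, then $F\le C$ on all model $4\varepsilon$-paths whose labels lie in $\mathcal D$.*

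Cut the path into pieces of length at most two. From the first cut point, go to the last cut point with the same label. Advance by one piece and repeat. This produces at most $\#\mathcal D$ segments with equal end labels and at most $\#\mathcal D$ single pieces. Each segment of length at least one deforms into a $5\varepsilon$-return, with a bounded change in $F$. All other parts have bounded length. This proves the claim.

*Step 3: layers.* We introduce finitely many *anchors*. Under (H), they are the rays of $\Theta$. Under (D), they are states chosen so that each $v=(i,\xi)$ with $r\le|\xi|\le e^{3\varepsilon}R$ is sent to an anchor by some $M\in\mathcal M_\delta$. Reachability refers to $6\varepsilon$-paths under (H), and to $8\varepsilon$-paths under (D).

Let $S(v)$ be the set of anchors reachable from $v$. Let $T(v)$ be the set of anchors from which $v$ is reachable. A *layer* is a level set of $(S,T)$. By Lemma 2.5, each reachability condition is open in $v$, so the layers are Borel. Along a $3\varepsilon$-path, $S$ decreases and $T$ increases. Hence $\#S-\#T$ drops at every change of layer.

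**Claim 2.** *For each layer there is $(y,\lambda)$ such that $F\le C$ on all $3\varepsilon$-paths contained in that layer.*

Paths of length at most four cause no difficulty. Trim any longer path by removing a piece of length between one and two from each end. It suffices to bound $F$ on the trimmed path.

Let $v$ be a state of the trimmed path and let $M\in\mathcal M_\delta$. By Lemma 2.5, $Mv$ is reachable from the original initial state, and the original final state is reachable from $Mv$. Consequently,
$$Mv\text{ lies in the same layer, and any anchor that it meets lies in }S\cap T.\tag{18}$$

*Step 4: Claim 2 under (H).* By (18), the labels of the trimmed path lie in $\mathcal D=S\cap T$. These rays are reachable from one another. Choose $(y,\lambda)$ by (17) for one of them. The same pair works for the others: many copies of a return with $F>0$, placed between two fixed connecting paths, would contradict (17) at the chosen ray. Now apply Claim 1.

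*Step 5: Claim 2 under (D).* Apply Lemma 3.5 to $\Theta$, and apply (17) to the resulting ray. By Lemma 3.5 i), we get a pair $(y^0,\lambda^0)$ with $F\le0$ on all $5\varepsilon$-returns at all rays of $\Theta$. Here and below, if there are no returns, there is nothing to check. By Claim 1, this pair bounds $F$ on all model $4\varepsilon$-paths.

If $S\cap T=\emptyset$, then (18) confines the trimmed path to $|\xi|<r$. The pair $(y^0,\lambda^0)$ therefore works for such layers.

Now let $\mathcal C$ be a layer with $S\cap T\neq\emptyset$. Any two of its states are connected through an anchor. By (15), Lemma 2.4 and the repetition argument of Step 4, there is $\bar y\ge0$ with $|\bar y|_1=1$ such that
$$\bar y\cdot z\ge\theta\ell\quad\text{on every $8\varepsilon$-cycle based in }\mathcal C.\tag{19}$$

Let $\mathcal D$ consist of the rays of $\Theta$ that meet $\mathcal C$ arbitrarily close to the origin. We seek a multiple of $\bar y$ that also controls the returns at $\mathcal D$. Take $\zeta^*$ and $\mathcal P$ from Lemma 3.5 for this $\mathcal D$, and consider the convex planar set
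$$\mathcal Q=\{(c,\chi):c=\bar y\cdot u-\theta,\ (u,\chi)\in\mathcal P\}.$$

A $6\varepsilon$-return at $\zeta^*$ with $|G|\le\theta\ell$ can be rescaled to have $G=0$. Started at a point of $\mathcal C\cap\zeta^*$ close enough to the origin, it is an $8\varepsilon$-cycle of the nonlinear system. By (19), $\mathcal Q$ has no point with $c<0$ and $|\chi|<\theta$.

On the other hand, (F3), Lemma 3.5 ii) and (16) give a point of $\mathcal Q$ with $c<0$ and $\chi\le-\theta$. By convexity, $\mathcal Q$ misses the whole quadrant $\{c<0,\ \chi>-\theta\}$. Separation gives a nonzero pair $(\alpha,m)\ge0$ with
$$m(\chi+\theta)\le\alpha c\quad\text{on }\mathcal Q.$$
Here $m>0$, because $\mathcal Q$ has a point with $c<0$. Normalize to $m=1$. Since $u$ is bounded on $\mathcal P$, we may increase $\alpha$ slightly to obtain $\alpha>0$ and
$$\chi\le\alpha\,\bar y\cdot u-\theta/2\quad\text{on }\mathcal P.$$
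Set $y=\alpha\bar y$ and $\lambda=\theta\min\{\alpha,1/2\}$. By Lemma 3.5 i) and (19), we have $F\le0$ both on the $5\varepsilon$-returns at $\mathcal D$ and on the $8\varepsilon$-cycles based in $\mathcal C$.

Choose $r'\in(0,r)$ so that no ray of $\Theta\setminus\mathcal D$ meets $\mathcal C$ at a norm below $2r'$. By (18) and Claim 1, $F\le C$ on every part of the trimmed path contained in $|\xi|<r'$. If the path has states of norm at least $r'$, split it at the first and last of them. The two outer parts lie in $|\xi|<r'$, up to pieces of length at most one.

The middle part either has length less than one or deforms into a path between two points of a fixed finite net of $\{r'\le|\xi|\le e^{3\varepsilon}R\}$. By (18), these two points lie in $\mathcal C$. One of finitely many connecting paths closes the deformed path into a cycle. So $F\le C$ on the middle part as well, and Claim 2 is proved.

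If $p=1$, then (15) says that every $8\varepsilon$-cycle has $z\ge\theta\ell$. Increase $y^0$ slightly and reduce $\lambda^0$ so that $y^0>0$ and $\lambda^0\le y^0\theta$. This single pair gives $F\le0$ on all the cycles and returns just used, so it serves every layer. For linear maps, the first paragraph of this step already gives a single pair.

*Step 6: construction of the functions.* Let $Y^0(v)$ be the vector $y$ of the layer of $v$, and let $\lambda_0$ be the smallest of the numbers $\lambda$. Let $H^0$ be a large multiple of $\#S-\#T$, or zero if $Y^0$ is constant.

A $3\varepsilon$-path from $v$ to $v'$ changes layer a bounded number of times. It thus splits into boundedly many parts, each contained in one layer or of length at most two. By Claim 2,
$$
G\le C+\int Y^0\cdot dz-\lambda_0\ell,\qquad |Y^0(v')-Y^0(v)|_1\le H^0(v)-H^0(v').\tag{20}
$$

For a $2\varepsilon$-path $\pi$, apply (20) to $M\pi$ and average over $M$. This gives (20) on $2\varepsilon$-paths for the smooth functions $Y^1=\mathcal AY^0$ and $H^1=\mathcal AH^0$. Define
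$$W(i,\xi)=\ln|\xi|+\sup\Big\{G-\int Y^1\cdot dz+\lambda_0\ell\Big\},$$
where the supremum is over $2\varepsilon$-paths from $(i,\xi)$. Short flows and (20) show that $0\le W-\ln|\xi|\le C$. The function $W$ is lower semicontinuous, because $M\pi$ remains a $2\varepsilon$-path for $M$ close enough to $I$. Concatenation gives
$$W(v')-W(v)\le\int Y^1\cdot dz-\lambda_0\ell.$$

Average this inequality, and the one relating $Y^1$ and $H^1$, once more. They then hold on $\frac32\varepsilon$-paths for
$$\ln V=\mathcal AW,\qquad Y=\mathcal AY^1,\qquad H=\mathcal AH^1.$$
Short flows with constant $w$ give (13), and single jumps give (14). Lemma 2.6 gives the smoothness and the bounds. ∎

## 4. Examples

### 4.1. Robustness cannot be omitted

Consider three linear modes without impulses, with state $(u,\eta)\in\mathbb R\times\mathbb R^2$. In every mode, $\dot u=-u$. In modes $i=1,2$, let $\dot\eta=(-3I+2\pi K_i)\eta$, where
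$$K_1=\begin{bmatrix}0&-e^{2}\\ e^{-2}&0\end{bmatrix},\qquad K_2=\begin{bmatrix}0&-e^{-2}\\ e^{2}&0\end{bmatrix}.$$
In mode 3, let $\dot\eta=-3\eta+(0,2u)$.

When $u=0$, the norms $(e^{-2}\eta_1^2+e^2\eta_2^2)^{1/2}$, $(e^{2}\eta_1^2+e^{-2}\eta_2^2)^{1/2}$ and $|\eta|$ decay at rate 3 in their respective modes. They differ by factors of at most $e^2$. The transition matrix for $\eta$ is thus bounded by $Ce^{2n(t,s)-3(t-s)}$. The cascade is therefore S-GUES for every ADT above $2/3$ and every chatter bound.

Now take $z=n-(t-s)$ and start from $(1,0,1)$. Stay in mode 3 for time $3k$. Then alternate modes 1 and 2 every quarter of a time unit, for time $k$. This gives $z(4k,0)=0$ and
$$|\eta(4k)|=e^{-3k}e^{8k-3k}=e^{2k}.$$
By (4), no radially unbounded Lyapunov family exists for ADT $1$.

### 4.2. Two growth exponents are needed

Take one mode and $z=n-(t-s)$. Write the scalar system $\dot u=-2u$, $u^+=e\,u$ in the coordinate $x=u+u^3$. The resulting maps are smooth and globally Lipschitz. Theorem 3.1 c) holds with $V=|u|$, $y=3/2$, $\lambda_0=1/2$, $m_1=1/3$ and $m_2=1$.

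Suppose that a function comparable to $|x|^m$ satisfied (3). Long flows toward zero would give $y+\lambda_0\le2m$. Repeated jumps toward infinity would give $y-\lambda_0\ge3m$. These inequalities are incompatible.

### 4.3. A system that needs state-dependent coefficients

Take one mode, $d=1$, and
$$f(\xi)=\alpha(\ln|\xi|)\,\xi,\qquad g(\xi)=e^{\beta(\ln|\xi|)}\xi.$$
Here $\alpha$ and $\beta$ are smooth and monotone. The function $\alpha$ equals $-3$ on $(-\infty,5]$ and $1$ on $[6,\infty)$. The function $\beta$ equals $1$ on $(-\infty,0]$ and $-3$ on $[1,\infty)$. Impose both a direct and a reverse ADT through
$$a_1=(-2,1),\qquad a_{1,1}=(1,-2),$$
so that the average impulse frequency lies in $[1/2,2]$.

The flow has a nonzero equilibrium, and the jump map has a nonzero fixed point. Any Lyapunov family would therefore have $y\cdot a_1\ge\lambda_0$ and $y\cdot a_{1,1}\ge\lambda_0$. Adding these gives $-y_1-y_2\ge2\lambda_0$, which is impossible.

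Let $h$ be a smooth nondecreasing function of $\ln|\xi|$, equal to $0$ up to $3$ and to $1$ from $4$ on. Set
$$V=|\xi|,\qquad Y=\tfrac43(1-h,\,h),\qquad H=\tfrac83h.$$
Then
$$\alpha\le-3+4h=Y\cdot a_1-\tfrac13,\qquad \beta\le1-4h=Y\cdot a_{1,1}-\tfrac13.$$
For small $\varepsilon$, perturbed flows point inward wherever $h$ varies. A perturbed jump either reduces $|\xi|$ or lands where $h=0$. Thus $h$ never increases, and (13) and (14) hold on all of $\mathbb R_*$ with $\lambda_0=1/4$.

The implication c) ⇒ b) of Theorem 3.4 proves S-GUES for every offset, with a common pointwise margin. By Theorem 3.1, the system has no corresponding margin for perturbations that are only small on average.

## 5. Conclusions

For strongly connected mode graphs and feasible constraints, we have identified the stability property that the multiple Lyapunov function method detects. For globally Lipschitz systems, it is convergence under slightly relaxed rates and perturbations that are small on average, whatever the offset. Without impulses and in dimension at least two, a pointwise margin common to all offsets suffices, with no growth condition. With impulses and pointwise perturbations, state-dependent coefficients give an exact test for homogeneous systems, and on balls for systems differentiable at the origin.

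The converse proofs establish existence and do not provide an efficient way to compute the functions. We also leave open a global version of Theorem 3.4 for nonhomogeneous maps.

## Appendix A. Proofs of Lemmas 2.4–2.6

*Lemma 2.4.* Concatenating $k$ copies of one path with $k'$ copies of another gives a convex combination of their values $u/\ell$. The weights obtained in this way are dense in $[0,1]$, so the closure is convex. Under the hypothesis, it misses the open convex set $\{u<\theta\}$. A separating functional is bounded above on that set, so its coefficients are nonnegative. Normalize them to have sum one. ∎

*Lemma 2.5.* At elapsed length $l$, multiply the state by $M+(l/\ell)(M'-M)$. In flows and at jumps, the new perturbation has norm at most
$$\big((1+\delta)\gamma+2L\delta+2\delta/\ell\big)|x|.$$
The last term is absent if $M=M'$. The new state has norm at least $(1-\delta)|x|$, and division gives i).

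In ii), the new gain is at most $\gamma+|\vartheta|$ in flows and $e^{|\vartheta|}\gamma+L(e^{|\vartheta|}-1)$ at jumps. ∎

*Lemma 2.6.* For $P$ near $I$, a change of variables gives
$$\mathcal AU(Pv)-U(v)=\int\big(U(Mv)-U(v)\big)\,\varphi(MP^{-1})\,|\det P|^{-d}\,dM.$$
The right side is smooth in $P$. Its first derivative at $I$ is bounded independently of $v$, and its value at $I$ is at most $C_0$ in norm. Take $P=I+\eta\xi^\top/|\xi|^2$, for which $P\xi=\xi+\eta$. ∎

## Appendix B. Proof of Lemma 3.5

The argument follows the idea behind the chain decomposition of linear flows (Selgrade, 1975). We give it in full because the jump matrices may be singular.

A *loop* is a signal piece with equal initial and final modes, together with perturbations $\Delta$ of the flow and jump matrices satisfying $\sup\|\Delta\|<5\varepsilon$. For its transition matrix $Q$, let $\rho_1(Q)\ge\dots\ge\rho_d(Q)$ be the moduli of the eigenvalues. Every $5\varepsilon$-return comes from a loop, by taking $\Delta=wx^\top/|x|^2$, and then $e^G$ is an eigenvalue.

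Let $k$ be the least index such that $e^G=\rho_k(P)$ for some $5\varepsilon$-return at a ray $\zeta^*\in\mathcal D$, with transition matrix $P$. Let $\xi^*$ be its initial vector. We will show that
$$\big(z/\ell,\ \ell^{-1}\ln\rho_k(Q)\big)\in\mathcal P\quad\text{for every loop with }\rho_k(Q)>0.\tag{21}$$
Item i) then follows from the minimality of $k$. Item ii) follows by perturbing the jump matrices to make them invertible.

Repeat the loop so that its length is at least one, and put $\rho=\rho_k(Q)$. Decompose
$$\mathbb R^d=E_Q^-\oplus E_Q^0\oplus E_Q^+$$
according to whether the modulus of an eigenvalue is below, equal to or above $\rho$. Then
$$\dim(E_Q^0\oplus E_Q^+)\ge k,\qquad\dim(E_Q^-\oplus E_Q^0)\ge d-k+1.\tag{22}$$

A real matrix with spectrum on the unit circle is a limit of real matrices of finite order. To see this, put it in block companion form. In each block, move the roots to distinct roots of unity while preserving conjugate symmetry.

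Hence there is $M_0$ arbitrarily close to $I$, preserving $E_Q^0$ and equal to the identity on $E_Q^-\oplus E_Q^+$, such that some power $\hat Q=(M_0Q)^q$ equals $\rho^qI$ on $E_Q^0$. By Lemma 2.5, an application of $\hat Q$ with nonzero result is realized by a $6\varepsilon$-path. This remains true with sufficiently small relative displacements at both ends.

Write $\xi\rightsquigarrow\xi'$ if a $6\varepsilon$-path leads from $\xi$ to a nonzero multiple of $\xi'$, the modes being understood. By linearity, this relation is transitive. For nonzero vectors, we have
$$\xi^-\rightsquigarrow\xi^0\rightsquigarrow\xi^+\qquad\text{if }\ \xi^-\in E_Q^-\oplus E_Q^0,\quad \xi^0\in E_Q^0,\quad \xi^+\in E_Q^0\oplus E_Q^+.\tag{23}$$
Indeed, successive small displacements connect any two lines in $E_Q^0$. After a small displacement, $\xi^-$ has a nonzero component in $E_Q^0$, and its iterates under $\hat Q$ converge in direction to a line of $E_Q^0$. The same argument applies to the backward iterates of $\xi^+$ within $E_Q^0\oplus E_Q^+$, where $\hat Q$ is invertible.

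Statements (22) and (23) also hold for $P$, and $\xi^*\in E_P^0$. By strong connectivity, there are signal pieces from the base mode of $P$ to that of $Q$, and back. Small perturbations make their transition matrices $B$ and $B'$ invertible. By (22),
$$B(E_P^0\oplus E_P^+)\cap(E_Q^-\oplus E_Q^0)\ne\{0\},\qquad B'(E_Q^0\oplus E_Q^+)\cap(E_P^-\oplus E_P^0)\ne\{0\}.$$

Together with (23), this gives $\xi^*\rightsquigarrow\xi^0\rightsquigarrow\xi^*$ for a fixed nonzero $\xi^0\in E_Q^0$. Insert $j$ applications of $\hat Q$ at $\xi^0$. Run the whole path twice, so that it ends on $\zeta^*$ and not on the opposite ray. As $j\to\infty$, the normalized data of these returns converge to the point in (21). ∎

## References

Ahmed, S., Bachmann, P., Trenn, S., 2024. Lyapunov characterization for ISS of impulsive switched systems. arXiv:2410.22521.

Cai, C., Teel, A.R., Goebel, R., 2008. Smooth Lyapunov functions for hybrid systems, Part II: (pre)asymptotically stable compact sets. IEEE Trans. Automatic Control 53, 734–748.

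Colonius, F., Kliemann, W., 2000. The Dynamics of Control. Birkhäuser.

Conley, C., 1978. Isolated Invariant Sets and the Morse Index. American Mathematical Society.

Della Rossa, M., 2024. Converse Lyapunov results for switched systems with lower and upper bounds on switching intervals. arXiv:2401.07706.

Della Rossa, M., Tanwani, A., 2025. Converse Lyapunov results for stability of switched systems with average dwell-time. ESAIM: COCV 31, 15.

Goebel, R., Sanfelice, R.G., Teel, A.R., 2012. Hybrid Dynamical Systems. Princeton University Press.

Haimovich, H., Mancilla-Aguilar, J.L., 2020. Nonrobustness of asymptotic stability of impulsive systems with inputs. Automatica 122, 109238.

Hespanha, J.P., Liberzon, D., Teel, A.R., 2008. Lyapunov conditions for input-to-state stability of impulsive systems. Automatica 44, 2735–2744.

Hespanha, J.P., Morse, A.S., 1999. Stability of switched systems with average dwell-time. Proc. 38th IEEE Conference on Decision and Control, 2655–2660.

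Karp, R.M., Miller, R.E., Winograd, S., 1967. The organization of computations for uniform recurrence equations. Journal of the ACM 14, 563–590.

Liberzon, D., 2003. Switching in Systems and Control. Birkhäuser.

Mancilla-Aguilar, J.L., García, R.A., 2000. A converse Lyapunov theorem for nonlinear switched systems. Systems & Control Letters 41, 67–71.

Mancilla-Aguilar, J.L., Haimovich, H., 2022. (Integral-)ISS of switched and time-varying impulsive systems based on global state weak linearization. IEEE Trans. Automatic Control 67, 6918–6925.

Mañé, R., 1997. Lagrangian flows: the dynamics of globally minimizing orbits. Bol. Soc. Brasil. Mat. 28, 141–153.

Müller, M.A., Liberzon, D., 2012. Input/output-to-state stability and state-norm estimators for switched nonlinear systems. Automatica 48, 2029–2039.

Selgrade, J.F., 1975. Isolated invariant sets for flows on vector bundles. Trans. Amer. Math. Soc. 203, 359–390.

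Vallarella, A.J., Mancilla-Aguilar, J.L., Haimovich, H., 2023. Strong exponential stability of switched impulsive systems with mode-constrained switching. arXiv:2311.07751.

Vrkoč, I., 1959. Integral stability. Czechoslovak Mathematical Journal 9, 71–129.

Wirth, F., 2005. A converse Lyapunov theorem for linear parameter-varying and linear switching systems. SIAM J. Control and Optimization 44, 210–239.

Zhao, X., Zhang, L., Shi, P., Liu, M., 2012. Stability and stabilization of switched linear systems with mode-dependent average dwell time. IEEE Trans. Automatic Control 57, 1809–1815.
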